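\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Memory Limit for Deterministic Sampled Multiple-Potential Control: Finitely Many Modes Robustly Pass One Unknown Obstacle of Any Shape, but Not Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Switching among multiple artificial potential functions (MAPOFs) is an inexpensive remedy for deadlock in collision avoidance. We determine whether it can work for unknown obstacles of arbitrary shape and size. We consider a planar double integrator with a speed limit and a finite detection radius. The control law is deterministic and sampled, has finitely many modes, and applies uniformly Lipschitz forces. Otherwise it is arbitrary, and it knows the exact position and velocity. For every such law and every positive disturbance bound, we construct a feasible scenario with at most two connected obstacles in which an admissible disturbance prevents safe arrival. The number of modes needed in a workspace of size $D$ grows at least like $\sqrt{\log D}$. If more obstacles are allowed, failure occurs even when the law is designed for one given, sufficiently distant, initial position. For a single connected obstacle and small disturbances, finitely many modes and quadratic potentials suffice, with any prescribed dwell-time. The proof extends Budach's theorem on planar mazes to automata that know their coordinates.
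\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{mall} unmanned aerial vehicles (UAVs) must avoid obstacles with little computation and memory. Artificial potential functions \cite{khatib} meet this requirement, but a single smooth potential leaves undesired equilibria for topological reasons \cite{kr}. Logic variables can remove them \cite{sanfelice}.

Archila, Vande Wouwer and Schiffer \cite{source} follow this route with multiple artificial potential functions (MAPOFs). Their UAV knows its position, detects nearby obstacles, and switches among four forces under dwell-time restrictions. The obstacles are well-separated discs, and closely spaced ones are singled out as the remaining difficulty. A recent design with a finite bank of potentials achieves global convergence for a point mass, again among disjoint discs \cite{zbp}.

Discs that may overlap form obstacles of essentially any shape. Bug algorithms \cite{ls} and the hybrid feedback of \cite{spt} handle non-convex obstacles, but they record the location at which an obstacle was met. Such a record needs more memory as the workspace grows. It is natural to ask whether additional potentials, a finer state space partition and more timers could replace it.

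The closest negative result is Budach's theorem that every finite automaton fails in some planar maze \cite{budach}. M\"uller showed that three wall components suffice \cite{mueller}, and further refinements are surveyed in \cite{hemmerling}. These automata follow the same rule everywhere, and the constructions rely on identical copies of a maze fragment acting identically. A MAPOF law reads its exact position, so it may follow a different rule at every point. Algorithms that know their coordinates are studied in geometric routing. There, memoryless algorithms fail on convex subdivisions \cite{bose00}, one bit suffices for those \cite{bose15}, and directed plane graphs require large memory \cite{fku}. We are not aware of an earlier result that excludes every constant amount of memory on undirected plane graphs when coordinates are known.

We answer the question for deterministic sampled laws with finitely many modes, uniformly Lipschitz forces, a finite detection radius and a speed limit. There are three contributions.
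\begin{itemize}
\item For every positive disturbance bound, every such law fails in a feasible scenario with at most two connected obstacles. Success in all such scenarios of size $D$ requires $\Omega(\sqrt{\log D})$ modes (Theorem~\ref{th:two}).
\item If the number of obstacles is unrestricted, the law fails even when it is designed for a given, sufficiently distant, initial position (Theorem~\ref{th:start}). The same argument excludes deterministic local routing on all plane graphs with a constant number of bits (Corollary~\ref{cor:routing}).
\item The number two is sharp. One finite-mode law with quadratic potentials and any prescribed dwell-time passes every single connected obstacle, given a fixed clearance and small disturbances (Theorem~\ref{th:one}).
\end{itemize}
The idea of simplifying an automaton by substituting maze fragments for edges, until it follows a left-hand or right-hand rule, comes from labyrinth theory; see in particular Kilibarda \cite{kilibarda}. What is new is a form of this reduction that never uses two copies of a fragment.

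Section II states the problem, and Section III reduces it to a problem on graphs. Section IV proves the impossibility results. Section V treats a single obstacle and routing, and Section VI concludes.

\section{PROBLEM FORMULATION}
The target is $\eta=0$. The position $\xi\in\R^2$ obeys
\begin{equation}
\ddot\xi=u+d,\qquad \|d(t)\|\le\varepsilon,
\label{eq:plant}
\end{equation}
where $d$ is a disturbance and $\|\cdot\|$ is the Euclidean norm. For a finite set $Z\subset\R^2$, let $O$ be the union of the closed discs of radius $r_m>0$ centered in $Z$. An \emph{obstacle} is a connected component of $O$. With detection radius $r_d>r_m$, the UAV has the view
\[
V(\xi)=\{\zeta\in Z:\|\zeta-\xi\|<r_d\}.
\]

Fix a sampling period $T_s>0$ and constants $k_d,L\ge0$. A \emph{law with $s$ modes} consists of a set $Q$ of $s$ modes, an initial mode, and an arbitrary map
\[
\big(q_k,\xi(kT_s),\dot\xi(kT_s),V(\xi(kT_s))\big)\mapsto(q_{k+1},F_k),
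\]
where $q_k\in Q$ and $F_k:\R^2\to\R^2$ is $L$-Lipschitz. The input is
\begin{equation}
u=F_k(\xi)-k_d\dot\xi,\qquad kT_s\le t<(k+1)T_s.
\label{eq:law}
\end{equation}

The map need not be continuous or computable, and it may use infinitely many different potentials. Only the memory carried between samples is finite. A sampled implementation of \cite{source}, with virtual positions computed from the current view, has this form: the mode holds the recent force indices and a saturating dwell-time counter. Constant forces $F_k$ cover every zero-order-hold controller with these measurements and finite memory.

Fix a clearance $c>0$ and a speed limit $\bar v>0$.
\begin{itemize}
\item A scenario $(Z,\xi_0)$ is \emph{feasible} if some path from $\xi_0$ to $\eta$ keeps distance at least $c$ from $O$. The UAV starts at rest at $\xi_0$.
\item A run \emph{succeeds} if $\|\xi(t^*)\|\le c$ for some $t^*$, while $\xi\notin O$ and $\|\dot\xi\|\le\bar v$ on $[0,t^*]$.
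\item A law \emph{fails} in a scenario if, for some disturbance allowed in \eqref{eq:plant}, the run does not succeed.
\end{itemize}
Thus a law that fails while respecting the constraints never comes within distance $c$ of the target.

\section{DISCRETE MODEL OF THE CLOSED LOOP}
\subsection{Walkers and links}
A \emph{walker} on a graph assigns pairwise disjoint finite sets $S_{xy}$ of \emph{states} to the directed edges $xy$. A state in $S_{xy}$ \emph{leaves} $x$ and \emph{arrives at} $y$. For each vertex $y$ and each set $A$ of its neighbors, the walker has a partial map
\[
\varphi_{y,A}:\bigcup_{x\in A}S_{xy}\to\bigcup_{z\in A}S_{yz}.
\]
No relation between the maps at different vertices is assumed. The walker has \emph{width at most $W$} if $|S_{xy}|+|S_{yx}|\le W$ for every edge.

In a subgraph $G$, take $A$ to be the set of neighbors of $y$ in $G$. This gives a partial map $\varphi_G$ on the states of $G$. A \emph{walk} is a sequence of consecutive iterates of $\varphi_G$.

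A \emph{link} $(G;a,b)$ is a finite connected subgraph with two distinct leaves $a,b$, its terminals. A \emph{crossing} from $a$ to $b$ is a walk whose first state leaves $a$, whose last state arrives at $b$, and in which no earlier state arrives at a terminal. Let $X_G(a,b)$ be the set of last states of such crossings. The \emph{rank} of the link is
\[
|X_G(a,b)|+|X_G(b,a)|.
\]
The link is a \emph{barrier from $a$ to $b$} if $X_G(a,b)=\emptyset$. To \emph{prolong} a link is to attach disjoint paths at its terminals, not meeting it elsewhere, and to take their ends as the new terminals.

\begin{lemma}\label{lem:links}
Consider a walker of width at most $W$.

(i) Every link has rank at most $W$. If the rank equals $W$, call the link \emph{lossless}. Then every state leaving a terminal begins a crossing, and every state arriving at a terminal ends one.

(ii) Prolonging a link increases neither $|X_G(a,b)|$ nor $|X_G(b,a)|$.

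(iii) Let each edge $xy$ of a graph $H$ be represented by a link $(G_{xy};x,y)$ of rank at most $w$, and let these links meet only in common terminals. Then there is an \emph{induced walker} on $H$ of width at most $w$ with the following property. If $(H';a,b)$ is a link in $H$, and its \emph{expansion} $\widehat H'$ is the union of the corresponding $G_{xy}$, then $X_{\widehat H'}(a,b)\subseteq X_{H'}(a,b)$.
\end{lemma}
\begin{IEEEproof}
(i) Let $e$ be the edge leaving $a$ and $f$ the edge arriving at $b$. Bars denote reversal. A crossing is determined by its first state, so
\[
|X_G(a,b)|\le|S_e|,|S_f|,\qquad |X_G(b,a)|\le|S_{\bar e}|,|S_{\bar f}|.
\]
Hence the rank is at most $W$, and rank $W$ forces equality in all four inequalities.

(ii) A crossing of the prolonged link contains a crossing of $G$ in the same direction. The last state of the latter determines the rest of the walk.

(iii) Give $xy$ the state set $X_{G_{xy}}(x,y)$. For a state arriving at $y$, follow the original walker in $\bigcup_{z\in A}G_{yz}$ until it first arrives at some $z\in A$. If it does, the part after its last departure from $y$ is a crossing of $G_{yz}$. Take the final state as the value of the induced map. Now record, in a crossing of $\widehat H'$, each arrival at a vertex of $H'$ different from the one last visited. The record is a crossing of $H'$ with the same last state.
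\end{IEEEproof}

\subsection{State space partitioning}
We regard $\Z^2$ as the square grid graph and put
\[
\rho=c+r_m,\qquad \ell_0=4(\rho+r_d+\bar vT_s).
\]
Let $\ell\ge\ell_0$. For a finite connected subgraph $G$ of $\Z^2$, let $\mathcal N(G)$ be the set of points within maximum-norm distance $\rho$ of the scaled drawing $\ell G$. Its boundary consists of one closed polygon for each face of $G$. Define
\[
Z(G)=\partial\mathcal N(G)\cap\Lambda^2,\qquad \Lambda=r_m\Z\cup(\ell\Z\pm\rho).
\]
Consecutive points of $Z(G)$ on a polygon are at most $r_m$ apart. Hence the discs cover $\partial\mathcal N(G)$ and form at most one obstacle per face. Every path in $\ell G$ has clearance at least $c$.

\begin{lemma}\label{lem:reduction}
Let $\varepsilon>0$. There is an integer $\kappa\ge1$, depending only on $T_s,k_d,L,r_m,c,\bar v,\varepsilon$, with the following property. For each law with $s$ modes and each $\ell\ge\ell_0$, there is a walker on $\Z^2$ of width at most $\kappa s$ such that, whenever $G$ is a barrier from $a$ to $0$, the law fails in the feasible scenario $(Z(G),\ell a)$.
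\end{lemma}
\begin{IEEEproof}
We first let the disturbance round the state to a lattice $\delta\Z^4$. Let $\bar\xi$ be the undisturbed solution on a sampling interval, shifted to $[0,T_s]$. Let $\beta$ be the cubic with $\beta(0)=\dot\beta(0)=0$ for which adding $(\beta,\dot\beta)(T_s)$ rounds each coordinate of $(\bar\xi,\dot{\bar\xi})(T_s)$ down to $\delta\Z$. Then $\bar\xi+\beta$ solves \eqref{eq:plant}, \eqref{eq:law} with
\[
d=\ddot\beta+k_d\dot\beta+F_k(\bar\xi)-F_k(\bar\xi+\beta).
\]
We have $\|d\|\le C_0\delta$, where $C_0$ depends only on $T_s,k_d,L$. Take $\delta=\varepsilon/C_0$ and use this disturbance throughout. Every sample $(\xi,\dot\xi,q)$ after the initial one then lies in $\delta\Z^4\times Q$. It is determined by the preceding sample and its view.

The \emph{cell} of $y\in\Z^2$ is $\ell y+[-\ell/2,\ell/2)^2$. Let $S_{xy}$ consist of those triples in $\delta\Z^4\times Q$ whose speed is at most $\bar v$ and whose position lies in the cell of $y$, within maximum-norm distance $\rho+\bar vT_s$ of $\ell(x+y)/2$. These sets are disjoint, and the width is at most $\kappa s$ with
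\[
\kappa=\big\lceil(2(\rho+\bar vT_s)/\delta+1)^2(2\bar v/\delta+1)^2\big\rceil.
\]

Within maximum-norm distance $3\ell/4$ of $\ell y$, the set $Z(G)$ depends only on the set $A$ of neighbors of $y$ in $G$. So all views from the cell of $y$ are determined by $A$. Starting at $p\in S_{xy}$, use these views to iterate until the first sample outside the cell. If it exists and belongs to $S_{yz}$ for some $z\in A$, call it $\varphi_{y,A}(p)$. Otherwise leave the map undefined.

Suppose that the run from $\ell a$ succeeds at time $t^*$. Until then it stays in $\mathcal N(G)$. This set meets cell boundaries only in segments of half-length $\rho$ around the midpoints of the edges of $\ell G$. Distinct segments are more than $\bar vT_s$ apart. Thus each change of cell between samples follows an edge $yz$ of $G$ and produces a state of $S_{yz}$, and these states form a walk.

The last sample up to $t^*$ lies in the cell of $0$, since $c+\bar vT_s<\ell/2$. The walk therefore contains a crossing from $a$ to $0$, a contradiction.
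\end{IEEEproof}

\section{MODE REQUIREMENTS FOR DEADLOCK AVOIDANCE}
It remains to construct barriers. If links of small rank occur everywhere, we substitute them for edges and reduce the width. Otherwise the walker is lossless in some region, and we show that its behavior there is rigid.

\subsection{Preliminary observations on trees}
Fix a walker of width at most $W$. A \emph{junction} is a vertex of degree three. A \emph{lossless tree} is a finite tree of maximum degree three, with at least one junction, in which every link is lossless. To \emph{prune} a tree is to delete everything beyond the head of a directed edge, possibly several times.

\begin{lemma}\label{lem:tree}
Let $T$ be a lossless tree and $J$ a junction of $T$.

(i) The map $\varphi_T$ is defined on all states, and every infinite walk visits every directed edge.

(ii) For each state $p$ there is a cyclic order $\chi_{T,J}(p)$ of the three neighbors of $J$ such that the walk from $p$, whenever it enters $J$ from one neighbor, leaves toward the next. In particular, $\chi_{T,J}$ is constant along walks.

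(iii) If $T'$ is a pruning of $T$ in which $J$ is still a junction, then $\chi_{T',J}=\chi_{T,J}$ on the states of $T'$.
\end{lemma}
\begin{IEEEproof}
Let $e$ and $f$ be the first and last edges of a directed simple path. Deleting everything behind $e$ and beyond $f$ leaves a lossless link. Lemma~\ref{lem:links}(i) gives:

\smallskip
\noindent(P) \emph{The walk from any state on $e$ reaches $f$ before $\bar e$. Every state on $f$ is the first state on $f$ of such a walk.}
\smallskip

(i) By (P), $\varphi_T$ is defined at states arriving at a non-leaf. Let $p$ arrive at a leaf, and choose two other leaves $a,b$. By (P), $p$ occurs in a walk that leaves $a$. The last departure from $\{a,b\}$ before $p$ begins a crossing of the lossless link $(T;a,b)$. This crossing has not ended at $p$, so $\varphi_T(p)$ is defined.

By (P), every infinite walk reaches a leaf. After leaving it, the walk visits every edge directed away from that leaf, and hence every other leaf. Each directed edge points away from some leaf, which proves (i).

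(ii) Let $x,y,z$ be the neighbors of $J$. By (P), a walk entering from $x$ must use both $Jy$ and $Jz$ before $Jx$. Say it leaves toward $y$. It next enters $J$ from $y$. It cannot leave toward $y$, by (P) for $yJ$. It cannot leave toward $x$, because it has not yet used $Jz$. So it leaves toward $z$, and consecutive turns follow the same cyclic order.

(iii) It suffices to treat one deletion, beyond an edge $f$. The tree $T'$ is lossless. Choose an edge $e$ entering $J$ that begins a directed simple path ending with $f$. By (P), each state on $f$ ends a walk from $e$ that is the same in $T$ and $T'$ and contains a turn at $J$. So the two functions agree on $f$. From any other state of $T'$, the walks in the two trees coincide until they reach $f$, which they do by (i). Both functions are constant along walks, so they agree everywhere.
\end{IEEEproof}

\subsection{Closing a cycle}
A \emph{ladder} with $K$ rungs consists of disjoint paths
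\[
x_k,\;x_k',\;u_k,\;\dots,\;v_k,\;y_k',\;y_k\qquad(1\le k\le K),
\]
called rungs, two rails $x_1\cdots x_K$ and $y_1\cdots y_K$, and pendant edges $u_ku_k'$ and $v_kv_k'$, called legs. The dots stand for zero or more vertices of degree two. The direction from $x_k$ to $y_k$ is called east.

Let $R_k$ be rung $k$ with its legs but without $x_k,y_k$. For $i<j$, let $M_{ij}$ be obtained from the ladder by deleting, for all $k\ne i,j$, the vertices from $u_k$ through $v_k$ and their legs. It has exactly one cycle.

At $u_k$ or $v_k$, we name the two cyclic orders as follows. A walk of \emph{east type} heads east when it comes from the leg, enters the leg when heading east, and goes straight when heading west. \emph{West type} is the mirror image. When $R_k$ is lossless, call rung $k$ \emph{alternating} if $\chi_{R_k,u_k}$ and $\chi_{R_k,v_k}$ have opposite types at every state. The definitions of the types then imply:

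\smallskip
\noindent(A) \emph{If a walk in $R_k$ turns at one junction and next at the other, exactly one of these two turns uses a leg.}

\begin{lemma}\label{lem:ladder}
Consider a walker of width at most $W$ on a ladder, and suppose that every link that is a tree is lossless. Then every set of more than $4^W$ rungs contains rungs $i<j$ such that:

(i) $M_{ij}$ is a barrier from $v_i'$ to $v_j'$;

(ii) if $(M_{ij};u_i',v_j')$ is lossless, rung $i$ is alternating.
\end{lemma}
\begin{IEEEproof}
Let $T_x$ be the ladder without $y_1,\dots,y_K$, and let $T_y$ be the ladder without $x_1,\dots,x_K$. Both are lossless trees. Associate with rung $k$ the four type-valued functions
\[
\chi_{T_x,u_k},\quad\chi_{T_x,v_k},\quad\chi_{T_y,u_k},\quad\chi_{T_y,v_k}.
\]
In each tree, fix a directed edge with at most $W/2$ states. By Lemma~\ref{lem:tree}(i),(ii), each function is determined by its values on that edge. There are thus at most $4^W$ quadruples. Choose $i<j$ in the given set with the same quadruple, and write $M=M_{ij}$.

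Let $M_x$ be $T_x$ pruned beyond $x_kx_k'$ for all $k\ne i,j$, and define $M_y$ symmetrically. Then
\[
M=M_x\cup M_y,\qquad M_x\cap M_y=R_i\cup R_j.
\]
By Lemma~\ref{lem:tree}(iii) and the choice of $i,j$, we may define on $M_x$
\[
\gamma=(\chi_{M_x,u_i},\chi_{M_x,v_i})=(\chi_{M_x,u_j},\chi_{M_x,v_j}).
\]
Define $\gamma$ on $M_y$ in the same way. For $k\in\{i,j\}$, the tree $R_k$ is a pruning of both $M_x$ and $M_y$. On $R_k$, both definitions therefore give $(\chi_{R_k,u_k},\chi_{R_k,v_k})$.

So $\gamma=(\gamma_1,\gamma_2)$ is well defined on $M$. Every vertex of $M$ has all its edges in $M_x$ or all in $M_y$. Hence $\gamma$ is constant along walks in $M$. Each walk has type $\gamma_1$ at $u_i,u_j$ and type $\gamma_2$ at $v_i,v_j$.

Let $J\in\{u_i,v_i\}$. The vertices $J$ and $v_j$ split the cycle into two arcs. Each arc, with the trees attached to its inner vertices, is a lossless link. A walk that enters an arc therefore reaches its other end without returning.

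Consider a walk that enters $J$ from its leg and has the same type at $J$ and $v_j$. If the type is east, it leaves $J$ eastward and reaches $v_j$ through the $y$-rail, heading west. It goes straight, reaches $J$ through the $x$-rail heading east, and enters the leg of $J$. If the type is west, it makes the same tour in the opposite direction. In both cases it returns to the tip of its initial leg without visiting $v_j'$.

For $J=v_i$ the two types always agree, which proves (i). For $J=u_i$, losslessness of $(M;u_i',v_j')$ forces $\gamma_1\ne\gamma_2$ on all states of $u_i'u_i$. Every infinite walk in $R_i$ visits this edge, which proves (ii).
\end{IEEEproof}

\subsection{Two obstacles}
\begin{proposition}\label{prop:one}
Let $n_W=2^{W^2+7W}$. Every walker of width at most $W$ on $\Z^2$ has a barrier from some vertex to $0$ that lies in $[-n_W,n_W]^2$ and has at most one cycle.
\end{proposition}
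\begin{IEEEproof}
For $W=0$, one edge suffices. Let $W\ge1$, $K=4^W+1$ and $m=12K+60$. Since $2m\le4^{W+3}$,
\begin{equation}
m(n_{W-1}+1)\le n_W.
\label{eq:size}
\end{equation}
Call the edges of the grid $m\Z^2$ within $[-mn_{W-1},mn_{W-1}]^2$ \emph{coarse}. The open $\ell^1$-balls of radius $m/2$ about their midpoints are disjoint. By \eqref{eq:size}, they lie in $[-n_W,n_W]^2$.

Draw a ladder in each ball, using coordinates centered at the midpoint and measured in units of $3$. Put $x_k,x_k',u_k,v_k,y_k',y_k$ at $(0,2k),\dots,(5,2k)$. Put $u_k'$ at $(2,2k-1)$ and $v_k'$ at $(3,2k+1)$. The ladder lies in the interior of
\[
B=[-1,6]\times[-1,2K+2],
\]
and $B$ lies in the ball. By Lemma~\ref{lem:links}, each ladder carries an induced walker of width at most $W$.

\emph{Case 1: in some ladder, all tree links are lossless.} Lemma~\ref{lem:ladder}(i) gives a barrier $M_{ij}$, and its expansion is again a barrier. Prolong it from $v_j'$ straight up to the boundary of $B$, and from there to $0$ outside the interior of $B$. This is possible because the middle parts of the higher rungs were deleted. By Lemma~\ref{lem:links}(ii), the result is the required barrier.

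\emph{Case 2: every ladder has a tree link of rank below $W$.} Let $T$ be the expansion of such a link. We prolong it to the two ends of its coarse edge.

Let $U$ be the grid graph on the points of $\Z^2$ in the interior of $B$ that belong neither to $T$ nor to $3\Z^2$. Each square of the grid $3\Z^2$ in $B$ contains a $4$-cycle of $U$. If the common side of two squares is not in $T$, their $4$-cycles are joined by two disjoint paths through that side. As $T$ is a tree that avoids the boundary of $B$, all squares are connected in this way. Hence $U$ is $2$-connected.

The terminals of $T$ have distinct neighbors in $U$. The two ends of the coarse edge are joined to two distinct points of $U$ by straight segments that enter $B$ by one step of $\Z^2$. Menger's theorem gives two disjoint paths in $U$ between these two pairs of points. The pairing does not matter, because rank is symmetric.

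Every coarse edge is now represented by a tree link of rank at most $W-1$, which lies in its ball apart from its terminals. Extend the induced walker to all of $m\Z^2$ by empty state sets, and apply the induction hypothesis. The expansion of the resulting barrier is a barrier with the same number of cycles.
\end{IEEEproof}

\begin{theorem}\label{th:two}
Consider the setting of Section II with any $\varepsilon>0$, and let $\kappa$ be as in Lemma~\ref{lem:reduction}. Every law with $s$ modes fails in a feasible scenario that has at most two obstacles and lies in $[-D_s,D_s]^2$, where
\[
D_s=\ell_0\,2^{9\kappa^2s^2}.
\]
Consequently, if $D\ge\ell_0$ and a law fails in no feasible scenario with at most two obstacles in $[-D,D]^2$, then
\[
s>\frac{1}{3\kappa}\sqrt{\log_2(D/\ell_0)}.
\]
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:reduction} with $\ell=\ell_0$ and Proposition~\ref{prop:one} with $W=\kappa s$. The barrier has at most two faces, so there are at most two obstacles. The scenario lies within maximum-norm distance $\ell_0(n_W+1)\le\ell_02^{9W^2}$ of the target.
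\end{IEEEproof}

\textbf{Remark 1.} The constant $\kappa$ does not depend on $r_d$, so a longer detection radius enlarges $D_s$ only linearly. The clearance $c$ is arbitrary, so narrow passages are not the cause of failure. The disturbance serves only to keep the law from storing information in the low-order digits of $\xi$ and $\dot\xi$.

\subsection{Prescribed initial position}
In Theorem~\ref{th:two}, the initial position is chosen after the law. A law designed for a given $\xi_0$ can use more, for example the line from $\xi_0$ to $\eta$ as in \cite{ls}. This does not help when more obstacles are allowed.

\begin{proposition}\label{prop:start}
For every $W$ there is $n\ge1$ such that every walker of width at most $W$ on $\Z^2$ has a barrier from $(n,0)$ to $0$.
\end{proposition}
\begin{IEEEproof}
We rescale and seek a barrier from $\alpha=(1,0)$ to $0$ in $n^{-1}\Z^2$. All links below are drawn with horizontal and vertical segments between rational points. Any finite set of them therefore lies on some grid $n^{-1}\Z^2$. Call a family of links \emph{free} if each link has its terminals on its unbounded face, and that open face contains $\alpha$, $0$ and all the other links.

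For $w=W,W-1,\dots,-1$ and all $N\ge1$, we prove:

\smallskip
\noindent$\mathrm C(w,N)$: \emph{There is a finite set $\mathcal F$ of links such that, for every grid $n^{-1}\Z^2$ carrying $\mathcal F$ and every walker of width at most $W$ on it, $\mathcal F$ contains a barrier from $\alpha$ to $0$ or a free family of $N$ links of rank at most $w$.}
\smallskip

Disjoint segments give $\mathrm C(W,N)$. Ranks are nonnegative, so $\mathrm C(-1,1)$ proves the proposition. Assume $\mathrm C(w,\cdot)$ for some $w\ge0$, and put $K=2\cdot4^w+1$.

\emph{The test graph.} Let $H$ consist of $K$ concentric rings, numbered outward. Each ring is a cycle with vertices labeled $0,\dots,9$. On ring $k$, vertex $0$ is $u_k$ and has an inward leg, and vertex $5$ is $v_k$ and has an outward leg. Radial rails join consecutive rings at the labels $2,3,7,8$. Then $H$ contains two ladders, whose rungs are
\[
8,9,0,1,2,3,4,5,6,7\quad\text{and}\quad2,1,0,9,8,7,6,5,4,3.
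\]
Their parts between $u_k$ and $v_k$ are the two arcs of ring $k$. The \emph{test links} are the tree links and the links $(M_{ij};u_i',v_j')$ of these two ladders.

\emph{The drawings.} Let $H$ have $\mu$ edges, and take $\mathcal F$ from $\mathrm C(w,N\mu)$. For each free family of $N\mu$ links in $\mathcal F$, fix a drawing of $N$ disjoint nested copies of $H$ with two properties. All rings enclose $\alpha$ but not $0$, and each edge is represented by a prolongation of its own member of the family.

Such a drawing exists. The links have disjoint closed disc neighborhoods avoiding $\alpha$ and $0$, and each link can be prolonged to the boundary of its disc. Draw the copies of $H$ around $\alpha$ by ordinary arcs, with a small disc on each edge. A homeomorphism of the plane fixing $\alpha$ and $0$ takes these discs to the former ones and matches their two marked boundary points. Insert the prolonged links. Since all degrees are at most four, the connecting arcs can then be replaced by nearby disjoint rational rectilinear paths.

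\emph{The alternative.} Take a walker for which $\mathcal F$ contains no barrier from $\alpha$ to $0$. Use the drawing attached to a free family of $N\mu$ links of rank at most $w$. By Lemma~\ref{lem:links}, each copy of $H$ carries an induced walker of width at most $w$.

Suppose first that each copy has a test link of rank below $w$. The cycle of a test link, if it has one, bounds a sector between two rings of its own copy, and its terminals lie outside that sector. The expansions of these $N$ test links thus form a free family of rank at most $w-1$.

Otherwise, in some copy all test links are lossless with respect to $w$. By Lemma~\ref{lem:ladder}(ii), each of its two ladders has at most $4^w$ non-alternating rungs. So some rung $k$ is alternating in both.

Consider ring $k$ with only its two legs. Its vertices $u_k,v_k$, and those on either arc, have the same neighbors as in the corresponding tree $R_k$. A walk leaving $u_k'$ turns onto an arc and crosses it. By (A), it goes straight through $v_k$. It crosses the other arc and, by (A) for the other ladder, returns to $u_k'$.

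The ring with its legs is therefore a barrier from $u_k'$ to $v_k'$. Prolong its expansion inside to $\alpha$ and outside to $0$.

Only finitely many links arise in these constructions, and they can all be fixed independently of $n$ and of the walker. Adding them to $\mathcal F$, together with the links that represent edges, proves $\mathrm C(w-1,N)$.
\end{IEEEproof}

\begin{theorem}\label{th:start}
Fix the parameters of Section II, with $\varepsilon>0$. For every $s$ there is $D_s'$ such that, for every $\xi_0$ with $\|\xi_0\|\ge D_s'$, every law with $s$ modes fails in some feasible scenario with initial position $\xi_0$ and finitely many obstacles.
\end{theorem}
\begin{IEEEproof}
Take $n$ from Proposition~\ref{prop:start} with $W=\kappa s$, and set $D_s'=n\ell_0$. Rotate the coordinates so that $\xi_0=(n\ell,0)$ with $\ell\ge\ell_0$. Then apply Lemma~\ref{lem:reduction}.
\end{IEEEproof}

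\section{CASE STUDIES}
\subsection{Scenario 1: a single obstacle}
Theorem~\ref{th:two} does not hold for one obstacle. Forces toward virtual positions, of the kind used in \cite{source}, are enough to pass it.

\begin{theorem}\label{th:one}
Let $k_g,k_d,T_s,T_D,c,\bar v>0$ and $r_d>r_m$. There are $\varepsilon>0$ and a law with finitely many modes, with forces $k_g(g-\xi)$ and at least time $T_D$ between changes of $g$, for which the following holds. In every feasible scenario with at most one obstacle, and for every $\|d\|\le\varepsilon$, the run succeeds and satisfies $\xi\notin O$ and $\|\dot\xi\|\le\bar v$ at all times. After finitely many switches, $g=\eta$. If $d=0$, the state then converges exponentially to $(\eta,0)$.
\end{theorem}
\begin{IEEEproof}
\emph{Tracking.} For constant $g$, the error $z=(\xi-g,\dot\xi)$ obeys a Hurwitz linear system. Hence, for some $C\ge1$ and $\lambda>0$,
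\[
\|z(t)\|\le Ce^{-\lambda t}\|z(0)\|+C\sup\|d\|.
\]
Put $\Gamma=2C+1$, and choose $h>0$ with
\[
(2\Gamma+3)h<\min\{c,\;r_d-r_m,\;\bar v\}.
\]
Set $\varepsilon=h/(2C)$. Let $\tau\ge T_D$ be a multiple of $T_s$ with $Ce^{-\lambda\tau}\le1/4$.

The virtual position $g$ starts at a point of $h\Z^2$ nearest to $\xi_0$. It moves to a grid neighbor at most once every $\tau$ time units. By induction, $\|z\|\le2h$ at the start of each holding interval, $\|z\|\le h$ at its end, and $\|z\|\le\Gamma h$ throughout. This gives the speed limit. The mode stores a timer and $g/h$ modulo an integer greater than $2\Gamma$. Together with $\xi$, this residue determines $g$.

Call a grid point \emph{blocked} if its distance from $O$ is at most $(\Gamma+1)h$, and \emph{open} otherwise. No collision occurs while $g$ is open. The view reveals which neighbors of $g$ are blocked, because $r_m+(2\Gamma+2)h<r_d$. The corners of the grid squares met by a feasible path are open. So $g$ starts in the component $U$ of open points that contains $\eta$.

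\emph{The boundary of $U$.} The corners of the squares meeting $O$ are blocked, and they form a connected set because $O$ is connected. Any blocked point can be moved to one of them by grid steps that do not increase its distance to a fixed nearest point of $O$. Thus the blocked set is connected, and so is the complement of $U$.

The edges leaving $U$ therefore form a finite minimal cut, whose planar dual is a single cycle if $O\neq\emptyset$. Wall following visits all these cut edges in cyclic order. Explicitly, let $(g,g+\nu)$ be a cut edge and let $\nu'$ be $\nu$ rotated by $\pi/2$. The next cut edge is the first of
\[
(g,g+\nu'),\quad(g+\nu',g+\nu'+\nu),\quad(g+\nu'+\nu,g+\nu)
\]
whose second point is blocked.

\emph{The switching logic.} There are two stages. The first ends as soon as $g$ is on the horizontal axis, and ``forward'' means vertically toward that axis. The second ends when $g=\eta$. In it, ``forward'' is defined only on the axis and means toward $\eta$.

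In each stage, move forward until the next point is blocked, and then follow the wall. Make a probe at each cut edge where forward points directly away from the blocked endpoint. A probe moves forward until the stage ends or the next point is blocked. In the latter case it moves back until blocked. This restores the same cut edge, and wall following resumes. Only finitely many modes are needed for these rules.

If the axis is not contained in $U$, it contains a cut edge, so the first stage ends. If it is contained in $U$, consider the vertical line on which $g$ was first blocked. The last blocked point before the axis gives a cut edge whose probe ends the stage. In the second stage, the last blocked point on the axis before $\eta$ plays the same role. Finally, hold $g=\eta$. Then $\|z\|\le\Gamma h<c$, and the estimate for $z$ gives convergence when $d=0$.
\end{IEEEproof}

\subsection{Scenario 2: local geometric routing}
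One state bit suffices for local routing on convex subdivisions, whereas the algorithms for general plane graphs discussed in \cite{bose15} use logarithmically many. No constant number of bits is enough.

\begin{corollary}\label{cor:routing}
Fix $b\ge0$ and $k\ge1$. Consider a deterministic routing algorithm that carries $b$ modifiable bits and stores nothing at the vertices. Let it see the coordinates of the source, the target, the current vertex, its predecessor and its $k$-hop neighborhood. Then it fails to deliver in some finite connected plane straight-line graph.
\end{corollary}
\begin{IEEEproof}
Take $n$ from Proposition~\ref{prop:start} with $W=2^{b+1}$, and fix the source $(n,0)$ and the target $0$. Subdivide each edge of $\Z^2$ into $2k+3$ equal edges. Let $S_{xy}$ be the set of possible memory contents when the message traverses the middle edge of $xy$ toward $y$. Until it next traverses a middle edge, what the algorithm sees is determined by this state and the set of grid edges present at $y$. This defines a walker of width $W$. The subdivision of a barrier from $(n,0)$ to $0$ is the required graph.
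\end{IEEEproof}

\section{Conclusion}
For deterministic sampled laws with uniformly Lipschitz forces, local detection, a speed limit and small disturbances, finitely many modes suffice for one connected planar obstacle of arbitrary shape and size, but not for two. Exact localization, additional potentials and dwell-time tuning do not change this. Within this model, a guarantee against deadlock must restrict the obstacles, as in \cite{source,zbp}, or let the memory grow with the workspace.

The results do not cover randomized laws or laws with an unbounded clock. The optimal growth of the memory also remains open. Theorem~\ref{th:two} requires $\frac12\log_2\log_2D-O(1)$ bits, while logarithmic memory suffices to search grid mazes \cite{bk}.

\end{document}
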